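# Scale Blindness: Why Adam and Muon Learn the Direction of a Matrix but Not Its Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Matrices trained with Adam or Muon often reach the norm they would have had under pure gradient noise, and redundant learnable multipliers repair the damage. A recent explanation relies on rare one-sided gradients, which backbone matrices do not show. We prove the noise-only law along actual minibatch trajectories, in high-dimensional Gaussian models with sign-balanced gradients. Under every learning-rate and weight-decay schedule, $n$ samples move a row norm from its noise-only value by a relative amount of at most $\chi\sqrt{n/d}$. Here $d$ is the input dimension and $\chi$ bounds the radial signal-to-noise ratio per sample. In saturating hidden layers with row norms of order $r$, we show that $\chi=O(r^{-3/2})$ for both optimizers. The norm can therefore diverge and ruin the loss while the direction converges. For a softmax head with target scale $R$, we extend the law to a whole class of scale-free optimizers. Under the best schedule they need $\Theta(R^3d)$ samples to adapt to the scale, whereas $O(Rd)$ suffice with one learnable multiplier.

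## 1 Introduction

A learnable multiplier (LRM) replaces a weight matrix $W$ by $sW$ and trains both factors (Velikanov et al., 2026). It represents no new function, yet it improves language-model pretraining. The benefit has been traced to the relation

$$\|W\|\propto\sqrt{\eta/\lambda}\tag{1}$$

between the trained norm, the learning rate $\eta$ and the weight decay (WD) $\lambda$. An optimizer fed only noise obeys the same relation (Kosson et al., 2024).

The LRM paper (Anonymous, 2026) organizes its evidence into three observations:

- **O1.** Undecayed norms may grow although the growth hurts the loss.
- **O2.** WD stops the growth at the level (1), whether or not that level suits the task.
- **O3.** A multiplier finds a useful scale without WD.

It explains them for Adam on a Zipf distribution, at frozen parameters, through rare informative gradients. It then reports similar failures in backbone matrices, under both Adam and Muon, although backbone gradients have balanced signs. The mechanism there is left open. The difficulty is that these matrices do learn: their gradients carry enough signal to set the direction, and still fail to set the norm.

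**Our contribution.** We show that the failure needs no distortion of the signal by the optimizer. Any learning rate that moves the norm through its one informative direction also injects noise in $d$ directions, and that noise moves the norm too.

Section 2 turns this into a speed limit that holds for every schedule. Section 3 shows that saturation alone makes the limit severe, and derives O1–O3 for hidden layers under Adam and Muon. Section 4 shows that, for a softmax head, changing the optimizer or the schedule cannot remove the failure, and finds the sharp sample threshold.

To our knowledge, these are the first proofs of the noise-only law for scale-sensitive losses under arbitrary schedules. Appendix A discusses related work.

## 2 A speed limit for scale learning

### 2.1 Setting

**Model.** Inputs are $x\sim\mathcal N(0,I_d)$. The law of the label $y$ depends on $x$ through $g=Ux$, where $U$ is uniformly random with $m'$ orthonormal rows. We train $W\in\mathbb R^{m\times d}$ on $L=\mathbb E\,\ell(sWx,y)$.

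The function $\ell$ contains the downstream network, which is held fixed. Its gradient is bounded and Lipschitz, uniformly in $y$. Write

$$z=Wx,\qquad \delta=-\nabla_z[\ell(sz,y)],\qquad \Sigma=\mathbb E\,\delta\delta^\top .$$

We assume that $\Sigma$ is uniformly positive definite when $\|W\|$, $s$ and $1/s$ are bounded. Matrix norms are Frobenius norms. We let $d\to\infty$ with $m$, $m'$, $\ell$ and the label law fixed.

**Training.** Each step uses $B=\lfloor d^b\rfloor$ fresh samples, for any fixed $b\in(0,1)$. Put $h=B/d$, so that $\tau=th$ counts samples per dimension. With $G_t$ the negative minibatch gradient,

$$W_{t+1}=(1-h\nu(\tau))W_t+\eta_tA(G_t,G_{t-1},\dots),\qquad \eta_t=\gamma(\tau)\sqrt B/d.\tag{2}$$

Thus $h\nu=\eta\lambda$. The entries of $W_0$ are iid $\mathcal N(0,\rho_0^2/d)$. A *schedule* consists of $\rho_0>0$ and any functions $\gamma,\nu\ge0$ of locally bounded variation.

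*Direct training* keeps $s=1$. *LRM training* keeps $s=1$ until $\tau=1/4$, then trains it by Adam with learning rate $h^{3/4}$ and no WD.

**Optimizers.** Write a zero-padded gradient history as $G=(G^0,G^1,\dots)$, newest first, with columns $G^k_j$. We call $A$ *regular* if:

- **A1 (scale-free).** $A(cG)=A(G)$ for $c>0$, and $\|A\|\le C\sqrt d$.
- **A2 (symmetric).** $A$ commutes with signed permutations of the columns.
- **A3 (stable, with fading memory).** There are $\vartheta<1$ and weights $\Lambda_j(Y)$ such that, whenever the weights are finite,
$$\|A(G)-A(Y)\|^2\le\sum_j\Lambda_j(Y)^2\sum_k\vartheta^k|G^k_j-Y^k_j|^2 .$$
If $Y$ consists of $K$ matrices whose columns are independent Gaussians with arbitrary means and covariances $\succeq I$, then $\mathbb E\Lambda_j^p\le C_p$ for every $p$, once $K,d\ge C_p$.

Adam with $\epsilon=0$ and $0\le\beta_1<\sqrt{\beta_2}<1$ is regular. So is Muon, $A=\sqrt d\,\mathrm{polar}(\sum_k\beta^kG^k)$ with $0\le\beta<1$.

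A regular optimizer enters the dynamics through two matrices, both computed from pure noise: a linear response $P(\Sigma)$ and an integrated covariance $\Gamma(\Sigma)$. Appendix B.1 defines them and verifies regularity. After multiplying $A$ by a constant,

$$\text{Adam: } P=\kappa\,\mathrm{diag}(\Sigma)^{-1/2},\ \ \Gamma_{ii}=1,\ \ 0<\kappa\le1;\qquad \text{Muon: } P=\Sigma^{-1/2},\ \ \Gamma=I.\tag{3}$$

**Proposition 2.1 (Limiting dynamics; App. B).** *Under direct training with a regular optimizer, $M=WU^\top$ and $Q=WW^\top$ converge in probability to the unique solution of*

$$\dot M=\gamma P\,\mathbb E[\delta g^\top]-\nu M,\qquad \dot Q=\gamma\big(P\,\mathbb E[\delta z^\top]+\mathbb E[z\delta^\top]P^\top\big)-2\nu Q+\gamma^2\Gamma\tag{4}$$

*started at $(0,\rho_0^2I)$. Convergence is uniform on finite intervals on which the solution is bounded.*

*For LRM training the same holds with $s=s_*(M,Q)$ after $\tau=1/4$. Here we require that $L$ be smooth in $(M,Q,s)$ and that, along the path, its only critical point in $s>0$ be a nondegenerate minimum $s_*$.*

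All results below concern this limit. In it, all but a vanishing fraction of the gradient entries are asymptotically centered Gaussians, so there is no rare-sign asymmetry.

### 2.2 How far can the task move the norm?

Without signal, each row has the *noise-only norm* $\rho$, given by

$$(\rho^2)'=\gamma^2-2\nu\rho^2,\qquad\rho(0)=\rho_0.\tag{5}$$

For constant hyperparameters, $\rho^2/d\to\eta/(2\lambda)$, which is (1). With signal, (3) and (4) give for the norm $r_i$ of row $i$

$$\dot r_i=\frac{\gamma^2}{2r_i}-\nu r_i+\gamma\chi_i,\qquad \chi_i=\frac{(P\,\mathbb E[\delta z^\top])_{ii}}{r_i}.\tag{6}$$

We call $\chi_i$ the *radial signal-to-noise ratio*. Cauchy–Schwarz gives $|\chi_i|\le1$, so norms cannot blow up in finite time.

**Theorem 2.2 (Speed limit).** *For Adam and Muon, every downstream network and every schedule,*

$$\Big|\frac{r_i(\tau)}{\rho(\tau)}-1\Big|^2\le\int_0^\tau\chi_i^2 .$$

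*Proof.* Since $1/r$ is decreasing, $|r_i-\rho|'\le-\nu|r_i-\rho|+\gamma|\chi_i|$. Hence

$$|r_i-\rho|(\tau)\le\int_0^\tau\gamma(t)|\chi_i(t)|e^{-\int_t^\tau\nu}\,dt .$$

Apply Cauchy–Schwarz, and note that $\int_0^\tau\gamma(t)^2e^{-2\int_t^\tau\nu}dt\le\rho(\tau)^2$. ∎

The learning rate and WD cancel from the bound. A row needs order $d/\chi^2$ samples before its norm can reflect the task.

**Equilibria.** At a stationary point of (4), multiply the equation for $Q$ by $P^{-1}$ and take the trace. Since $\mathbb E[\delta^\top z]=-s\partial_sL$, both optimizers satisfy

$$\frac{\mathrm{tr}(P^{-1}Q)}{\mathrm{tr}\,P^{-1}}=\frac{\gamma^2}{2\nu}\Big(1-\frac{2s\,\partial_sL}{\gamma\,\mathrm{tr}\,P^{-1}}\Big).\tag{7}$$

The left side is a weighted mean squared norm. It exceeds the noise-only value when the task wants a larger scale. It equals that value exactly when a multiplier enforces $\partial_sL=0$. Both predictions agree with Section 2.1 of the LRM paper.

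## 3 Scale blindness in backbone matrices

We call the layer *saturating* if $\ell(z,y)=f(\psi(z),y)$, where:

- $\psi$ acts coordinatewise, and its derivative is continuous with $0<\psi'(t)\le Ce^{-|t|}$;
- the downstream error $e=-\nabla f$ is bounded and satisfies $\mathbb E[ee^\top\mid x]\succeq cI$.

This covers tanh, sigmoid and erf units. The network $f$ may be deep and nonconvex, and need not be able to fit the labels.

**Theorem 3.1 (Noise-only law for hidden layers; App. C).** *Train a saturating layer directly with Adam or Muon. There is a constant $C$, independent of the schedule, such that every row satisfies:*

*(a) $|r_i(\tau)/\rho(\tau)-1|^2\le C\int_0^\tau\rho^{-3}$, as long as the right side is below $1/4$.*

*(b) If $\varepsilon\le1/2$ and $\gamma\sqrt{1+\rho}\ge C/\varepsilon$ at all times, then $|r_i^2/\rho^2-1|\le\varepsilon$ at all times.*

Part (b) is O2, and it has no time horizon. All rows stay near one common norm, whatever norms the task prefers. The next result shows that this can be harmful, and that a multiplier removes the harm.

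**Theorem 3.2 (O1 and O3; App. C).** *Let $m'=m$, $\psi(t)=\mathrm{erf}(t/\sqrt2)$ and $\ell=\frac12|\psi(z)-y|^2$. Let $y=\psi(Ux/2)$ plus independent noise uniform on $[-1,1]^m$. Use Adam or Muon with constant $\gamma$ and no WD.*

*(a) Under direct training with $\gamma$ above a constant, $r_i/(\gamma\sqrt\tau)\to1$. Each row converges in direction to its target, but the loss converges to a value worse than that of $W=0$.*

*(b) Under LRM training with any $\gamma>0$, the excess loss is $O(\tau^{-1/2})$.*

## 4 LM head case study: can another optimizer help?

Consider a softmax head with $m+1$ classes, and take $m'=m$. Let $J$ map $\mathbb R^m$ isometrically onto the zero-sum vectors of $\mathbb R^{m+1}$. Labels follow $\mathrm{softmax}(RJUx)$ with $R\ge1$. The model predicts $\mathrm{softmax}(sJWx)$ under cross-entropy.

The optimizer acts on the full head, and $W$ is its centered part. Direct training is convex and well specified. We write $\mathcal E_R$ for the excess loss.

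We allow any regular optimizer that commutes with class permutations. Symmetry and A1 then give $P(\sigma^2I)=\kappa I/\sigma$, and make $\Gamma(\sigma^2I)$ a constant multiple of $I$. We assume $\kappa>0$, so that the optimizer descends, and normalize $\Gamma(\sigma^2I)=I$. All rows have a common norm $r$ and a common angle $\theta$ to their targets.

**Theorem 4.1 (Noise-only law for the head; App. D).** *There is $C$, depending only on $m$, such that under direct training, for every such optimizer, every schedule and every $\varepsilon\in(0,1)$,*

$$\frac{1-\varepsilon}{4}\,e^{-C\tau/(\varepsilon R^3)}\rho^2\ \le\ r^2\ \le\ (1+\varepsilon)\rho^2+C(\tau/\varepsilon)^{2/3}.\tag{8}$$

*For constant $\gamma,\nu>0$, every limit point as $\tau\to\infty$ obeys (8) with $\tau$ replaced by $1/\nu$. If also $\nu R^3\ge1$, then $\limsup(1-\cos\theta)\le C\sqrt\nu/\kappa$.*

For $R^{-3}\ll\nu\ll1$ and $\rho\gg\nu^{-1/3}$, the head therefore learns its direction accurately. Its norm stays essentially between $\rho/2$ and $\rho$, however long we train.

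**Why the bound is two-sided.** The radial gradient of a misaligned head is large, so Theorem 2.2 does not suffice. The proof instead uses the quantity $r(1+\cos\theta)$, which the gradient almost conserves. Aligning the head can thus remove at most half of the norm that noise has supplied.

**Theorem 4.2 (The price of learning a scale; App. D).** *For every such optimizer:*

*(a) Under direct training with any schedule, $\max(\mathcal E_R,\mathcal E_{3R})\ge c/R$ whenever $\tau\le cR^3$. The constant $c>0$ depends only on $m$.*

*(b) This threshold is sharp. For each $\varepsilon>0$, some schedule and some $\tau\le C_\varepsilon R^3$ give $\max(\mathcal E_R,\mathcal E_{3R})\le\varepsilon/R$ under direct training.*

*(c) Under LRM training, one schedule gives $\mathcal E_{R'}\le C/\tau$ for all $R'\in[R,3R]$ and $\tau\ge1$. For each large $T$, one schedule gives $\mathcal E_R\le C\log T/T$ at time $T$ for all $R\ge1$. In both cases $\rho_0$ and $\nu$ may be prescribed arbitrarily.*

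The two parametrizations thus have different sample complexities:

| | Direct training, best schedule | One multiplier |
|---|---|---|
| Samples for excess loss $\varepsilon/R$ at both scales $R$, $3R$ (small fixed $\varepsilon$) | $\Theta(R^3d)$ | $O(Rd)$ |
| Worst excess loss over $R\ge1$ after $n$ samples | $\Omega\big((d/n)^{1/3}\big)$ | $O\big((d/n)\log(n/d)\big)$ |

Part (a) does not rule out tuning the schedule to a known $R$. It says that the schedule has to supply the scale. If two heads with target scales $R$ and $3R$ share a schedule, no tuning serves both.

## 5 Conclusion and discussion

Scale learning can fail even when gradient signs are balanced and the optimizer responds linearly to the signal. A weak radial signal must compete with noise accumulated over all input directions, and no schedule escapes this competition. A multiplier receives the radial gradient as a separate coordinate, so it can take large radial steps without adding transverse noise.

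Our results assume isotropic Gaussian inputs, a fixed number of rows and a fixed downstream network, and they take $d\to\infty$ first. They exclude plain SGD, schedules with feedback, and update rules that read the weights or have unfading memory. Theorem 3.1 also excludes unbounded activations such as SwiGLU. Measuring $\chi_i$ in language models would test whether the same mechanism governs those layers.

## A Related work

**Norm equilibria.** Kosson et al. (2024) derive (1) from a noise-dominated model of the updates. Hägele et al. (2026) observe that transverse updates inflate the norm unless a radial signal offsets them. We take this geometric picture from them, and prove when the offset is impossible. The noise-only comparison and the integrated covariance $\Gamma$ come from the LRM paper.

**Benefits of separate scales.** Salimans and Kingma (2016) attribute the benefit to conditioning. Wang et al. (2026) prove that gains accelerate gradient flow on a linear least-squares model. Theorem 4.2 gives a polynomial gap against every regular optimizer and schedule.

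**Softmax geometry.** The radial curvature $R^{-3}$ is known (Chardon et al., 2024; Liu et al., 2026), and Chen and Mazumdar (2026) estimate norm and direction separately. Liu et al. (2026) and Kühn et al. (2026) derive one-third loss laws for gradient flow and SGD.

Closest to Section 4, Lee et al. (2026) find this exponent for Adam and Muon on hard labels, by experiments and approximate dynamics. Their conclusion needs a bounded peak learning rate. Our lower bound is a worst case over the target scale and needs no such bound. A schedule that inflates the norm for one target inflates it for the other too.

**High-dimensional limits.** Order-parameter equations go back to Saad and Solla (1995), whose erf model we use in Theorem 3.2. Rigorous limits cover SGD (Ben Arous et al., 2022), and momentum and scalar step-size adaptation (Jagannath et al., 2025). Malladi et al. (2022) derive diffusion approximations for Adam, and Paquette et al. (2026) derive risk recursions for Muon. Proposition 2.1 is a tool in this tradition.

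## B Proof of Proposition 2.1

Put $K=\lceil\log^2d\rceil$ and $\varepsilon=\max(h^{1/4},B^{-1/2})$. We write $X\prec a$, or $X=O_\prec(a)$, if $\|X\|_{L^p}\le a\,d^{o(1)}$ for every fixed $p$, uniformly in all indices. Such bounds pass to products, conditional expectations and maxima over polynomially many indices. Since $\|A\|\le C\sqrt d$, we may ignore events of superpolynomially small probability. By A1, the moment bound in A3 also applies to covariances $\succeq cI$.

### B.1 The response coefficients

Let $Z_t$ be iid standard Gaussian $m\times d$ matrices. Define the noise-only update $N_t(\Sigma)=A(\Sigma^{1/2}Z_t,\dots,\Sigma^{1/2}Z_{t-K+1},0,\dots)$, and set

$$P_d(\Sigma)=\frac1d\sum_{0\le k<K}\mathbb E[N_tZ_{t-k}^\top]\,\Sigma^{-1/2},\qquad \Gamma_d(\Sigma)=\frac1d\sum_{|k|<K}\mathbb E[N_tN_{t-k}^\top].$$

By A3, keeping only the newest $k$ inputs changes $N_t$ by $O(\vartheta^{k/2}\sqrt d)$ in $L^2$. The truncated update is centered by A2, and is independent of $Z_{t-k}$ and $N_{t-k}$. So the $k$th terms are $O(\vartheta^{|k|/2})$.

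Each term is also locally Lipschitz in $\Sigma$, uniformly in $k$ and $d$. Hence $P_d$ and $\Gamma_d$ are locally bounded, with modulus of continuity $Ct\log(1/t)$. They converge locally uniformly along a subsequence, to limits $P$ and $\Gamma\succeq0$. We work along any such subsequence. Osgood's criterion gives uniqueness for (4).

Apply Cauchy–Schwarz to $\sum_{t=1}^nN_t(I)$ and $\sum_{t=2-K}^nZ_t$, and let $n\to\infty$. This gives $(\mathrm{tr}\,P(I))^2\le m\,\mathrm{tr}\,\Gamma(I)$. So $\kappa\le1$ under our normalizations.

**Adam.** An entry with history $y$ receives the update $F(y)/|y|_*$, where

$$F(y)=(1-\beta_1)\sum_k\beta_1^ky_k,\qquad |y|_*^2=(1-\beta_2)\sum_k\beta_2^ky_k^2,\qquad 0/0=0 .$$

Since $|F(y)|\le C|y|_*$, replacing $y$ by $y'$ changes the update by at most $2C|y-y'|_*/|y|_*$. The first $p+1$ Gaussian inputs have bounded joint density, so $\mathbb E|y|_*^{-p}\le C_p$. This proves A3, and A1–A2 are immediate.

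Each row's noise-only update has a law independent of $\Sigma$, so $\Gamma_{ii}$ is constant. Gaussian regression on that row gives $P=\kappa\,\mathrm{diag}(\Sigma)^{-1/2}$. Before normalization,

$$\kappa=(1-\beta_1)\sum_k\beta_1^k\,\mathbb E\big[y_k^2/|y|_*\big]>0$$

for standard Gaussian $y$. The same argument covers the head update $J^\top A(JG)$. Bias correction is negligible after the first $2K$ steps, which we discard below.

**Muon.** Let $O$ and $O'$ be the polar factors of $X$ and $X'$, with $X$ of full row rank. We have $(O-O')(O-O')^\top\preceq2I-OO'^\top-O'O^\top$ and $\langle X',O-O'\rangle\le0$. These give the standard bound

$$\tfrac12\sigma_{\min}(X)\|O-O'\|^2\le\langle X,O-O'\rangle\le\langle X-X',O-O'\rangle .$$

So we may take $\Lambda_j=C\sqrt d/\sigma_{\min}(X)$, where $X$ is the momentum of $Y$.

Now $\sigma_{\min}^{-2}$ is at most the sum of the inverse squared distances from each row to the span of the others. By Anderson's inequality, each squared distance stochastically dominates a chi-square variable with $d-m+1$ degrees of freedom. This proves A3.

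Under pure noise, $XX^\top/d\to\Sigma/(1-\beta^2)$. Thus $N_t=\sqrt{1-\beta^2}\,\Sigma^{-1/2}X+o(\sqrt d)$ in $L^2$. Summing the geometric series gives $\Gamma=\frac{1+\beta}{1-\beta}I$ and $P=\Gamma^{1/2}\Sigma^{-1/2}$, which is (3).

### B.2 Linear response

We measure how far a matrix is from having evenly small columns by the norm

$$\|X\|_\circ=\inf_{X=X'+X''}\Big\{\sqrt{\varepsilon d}\,\max_j|X'_j|+\|X''\|\Big\}\le\|X\|.$$

**Lemma B.1.** *Let $S_k$ be symmetric with $\|S_k-\Sigma^{1/2}\|\le K\varepsilon$, and let $\|\mu\|\le C\sqrt B$. For $Y=(S_kZ_k+\mu)_{0\le k<K}$,*

$$\|\mathbb EA(Y)-P_d(\Sigma)\mu\|\le C\|\mu\|_\circ+CK^2\sqrt{\varepsilon B}.$$

*Proof.* Both terms on the left are $C$-Lipschitz in $\mu$, by A3. Remove the part $\mu''$ of an optimal decomposition. We may then assume $\max_j|\mu_j|\le\bar\mu:=C\sqrt{h/\varepsilon}\le C\varepsilon$.

Flipping column $j$ and using A2–A3 gives

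$$|A(Y)_j|^2\le\Lambda_j^2\sum_k\vartheta^k|Y^k_j|^2.\tag{9}$$

So the columns of $A(Y)$ have bounded moments.

If $\mu_j$ were zero, $A(Y)_j$ would be centered by A2. With $T_j=\sum_kS_k^{-1}Z_{k,j}$, a Gaussian change of measure therefore gives

$$\mathbb E\Big[A(Y)_j\exp\Big(-T_j^\top\mu_j-\tfrac12\sum_k|S_k^{-1}\mu_j|^2\Big)\Big]=0 .$$

Expanding the exponential in $L^2$ yields $\mathbb EA(Y)_j=\mathbb E[A(Y)_jT_j^\top]\mu_j+O(K\bar\mu^2)$.

Let $N=A((\Sigma^{1/2}Z_k)_{k<K})$ and $T_j^0=\Sigma^{-1/2}\sum_kZ_{k,j}$. By A2, $P_d=\mathbb E[N_jT_j^{0\top}]$. In $L^2$ we have

$$\|A(Y)-N\|\le CK\varepsilon\sqrt d,\qquad |T_j|\le C\sqrt K,\qquad |T_j-T_j^0|\le CK^{3/2}\varepsilon .$$

Apply Cauchy–Schwarz to each column and sum the squares. The total error is at most $C\bar\mu\sqrt d\,(K^{3/2}\varepsilon+K\bar\mu)\le CK^2\sqrt{\varepsilon B}$. ∎

### B.3 The moving trajectory

Write $\Theta=(M,Q)$ and $Q_\perp=Q-MM^\top$. Gaussian integration by parts in (4) gives $\dot Q_\perp=HQ_\perp+Q_\perp H^\top+\gamma^2\Gamma$, with $H$ bounded. So $Q_\perp\succ0$ along any bounded solution.

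Fix a compact neighborhood of the solution on which $Q_\perp\succ0$, and a compact interval of positive $s$. We sum only over steps before exit. All estimates for step $t$ are made on the event that no exit has occurred by $t-2K$.

By A1, $W$ and $\Theta$ move by $O(\sqrt h)$ per step, while $s$ moves by $O(h^{3/4})$. Constants are therefore uniform over each window, and the first $2K$ steps are negligible.

**Step 1: Gaussian representation.** Split each input along the rows of $U$, the rows of $Q_\perp^{-1/2}(W-MU)$, and their orthogonal complement. Then $z=Mg+Q_\perp^{1/2}g'$, with $g'$ standard Gaussian.

The batch variables $\Xi_t=(g_i,g'_i,y_i)_{i\le B}$ have a law independent of the state. Given them, the rest of the gradient is Gaussian. We can thus realize the process from independent iid sequences $\Xi_t$ and $Z_t$, with

$$Y_t:=\sqrt B\,G_t=S(\Theta_t,s_t;\Xi_t)Z_t+\sqrt B\,\bar G_t+O_\prec(1).\tag{10}$$

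Here $S^2=B^{-1}\sum_i\delta_i\delta_i^\top$. The mean gradient is $\bar G=\mathbb E[\delta x^\top]=D_1U+D_2W$, where $D_1,D_2$ are bounded Lipschitz functions of $(\Theta,s)$. The error in (10) collects the fluctuations in the $m+m'$ distinguished directions.

At a fixed state, Hoeffding's inequality gives $\|S-\Sigma^{1/2}\|\le K\varepsilon$ outside a negligible event. Near that state, $S$ is Lipschitz in $(\Theta,s)$ with constant $\prec1$.

Let $\mathcal F_t$ be the information before step $t$, and let $A_t$ be the true update. Put $t'=t-K$ and define the frozen history

$$\tilde Y=\big(S(\Theta_{t'},s_{t'};\Xi_l)Z_l\big)_{t'<l\le t}.$$

Given $\mathcal F_{t'}$ and the $\Xi_l$, it is Gaussian, so A3 applies. Older gradients carry weight at most $\vartheta^K$ and are negligible.

**Step 2: the state moves slowly.** By (10) and A3, $\|A_t-A(\tilde Y)\|\prec\sqrt{hd}+\sqrt B\prec\sqrt B$.

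The conditional law of $A(\tilde Y)$ is invariant under column sign flips. By (9) and Khintchine's inequality, $A(\tilde Y)v\prec1$ for every $\mathcal F_{t'}$-measurable unit vector $v$. Also $A_t(W_t-W_{t'})^\top\prec\sqrt{dh}=\sqrt B$. Hence, for $t\ge K$,

$$A_tU^\top,\ A_tW_{t'}^\top,\ A_tW_t^\top\prec\sqrt B,\qquad\Theta_{t+1}-\Theta_t\prec h.\tag{11}$$

**Step 3: the conditional mean.** For $t\ge2K$, (11) shows that $(\Theta,s)$ moves by $O_\prec(h^{3/4})$ across the window. Repeating the comparison, with $N_t=N_t(\Sigma_{t'})$, gives

$$A_t-A(\tilde Y+\sqrt B\,\bar G_{t'})\prec\varepsilon\sqrt B,\qquad A_t-N_t\prec\varepsilon\sqrt d.\tag{12}$$

Lemma B.1 then yields

$$\big\|\mathbb E[A_t\mid\mathcal F_{t'}]-\sqrt B\,P_d(\Sigma_{t'})\bar G_{t'}\big\|\le C\sqrt B\,\|\bar G_{t'}\|_\circ+O_\prec(\sqrt{\varepsilon B}).\tag{13}$$

**Step 4: the weights stay spread over the columns.** We use one martingale bound repeatedly. Suppose $X_t\prec a$ is $\mathcal F_{t+1}$-measurable and centered given $\mathcal F_{t-2K}$. Then its partial sums over $O(1/h)$ steps are $\prec a/\sqrt h$. To see this, split the times into $2K+1$ residue classes and apply Burkholder's inequality in Euclidean space.

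Write $A_t=N_t+\zeta_t+\mathbb E[A_t\mid\mathcal F_{t'}]$. The martingale bound and (12) give $\sum\eta_t\zeta_t\prec\varepsilon$. With (9), it shows that every column of $\sum\eta_tN_t$ is $\prec d^{-1/2}$. The same column bound holds for $U$ and $W_0$.

Summing (2) and using (13), we obtain

$$\|W_t\|_\circ\le O_\prec(\sqrt\varepsilon)+Ch\sum_{l<t}\|W_l\|_\circ .$$

Grönwall's inequality gives $\|W_t\|_\circ\prec\sqrt\varepsilon$. So the right side of (13) is $\prec\sqrt{\varepsilon B}$.

**Step 5: the equations.** By (11), the centered parts of $\eta_tA_tU^\top$ and $\eta_tA_tW_{t'}^\top$ have partial sums $\prec\sqrt h$. Their conditional means give the terms of (4) that contain $P$.

For $Q$, substitute $W_t=W_{t'}+\sum_{k=1}^K\eta_{t-k}A_{t-k}+O(Kh)$ into the increment. Apart from $-2h\nu Q_t$ and an error $O(Kh^{3/2})$, what remains is

$$\eta_t^2A_tA_t^\top+\sum_{k=1}^K\eta_t\eta_{t-k}\big(A_tA_{t-k}^\top+A_{t-k}A_t^\top\big).$$

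Replacing $\eta_{t-k}$ by $\eta_t$ costs $O(hK^2)$ in total, by bounded variation. Replacing each $A_{t-k}$ by $N_{t-k}(\Sigma_{t-2K})$ costs $O_\prec(\varepsilon)$ in total, by (12) and A3. The resulting term has mean $h\gamma^2\Gamma_d(\Sigma_{t-2K})$ given $\mathcal F_{t-2K}$, and its centered partial sums are $\prec\sqrt h$.

Thus $\Theta$ satisfies the integral form of (4) up to a uniformly vanishing error. For direct training, compactness and uniqueness give convergence and rule out early exit.

**Step 6: the multiplier.** Choose the interval for $s$ to contain $1$ and the values of $s_*$ in its interior. Shrink the neighborhood so that, by the implicit function theorem, $s_*$ is Lipschitz and $\partial_sL$ has the sign of $s-s_*$.

The scalar minibatch gradient is $\partial_sL+O_\prec(B^{-1/2})$. Suppose $|s_t-s_*(\Theta_t)|$ exceeds a fixed tolerance. Then, with high probability, the last $K$ scalar gradients all have the correct sign, with magnitudes between two positive constants. Adam therefore moves $s$ toward $s_*$ by order $h^{3/4}$, while $s_*$ moves by $O_\prec(h)$.

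So $s$ comes within any fixed tolerance of $s_*$ in vanishing time, and stays there. Step 5 completes the proof. ∎

## C Proofs for backbone matrices

### C.1 Saturation suppresses the radial signal

**Lemma C.1.** *In a saturating layer with all $r_i\in[\rho/2,2\rho]$, Adam and Muon satisfy $|\chi_i|\le C(1+\rho)^{-3/2}$.*

*Proof.* Since $|\chi_i|\le1$, assume $\rho\ge1$. Then $\Sigma\succeq c\,\mathrm{diag}(\mathbb E\psi'(z_i)^2)\succeq c'I/\rho$.

Let $D_{ij}$ be $\rho$ times the angle between the lines spanned by rows $i$ and $j$. It satisfies the triangle inequality. We can write $z_j=b_1z_i+b_2n$, where $|b_1|\le4$, $b_2\asymp D_{ij}$, and $n$ is a standard Gaussian independent of $z_i$. The density of $z_i$ is at most $C/\rho$, and $|\delta_i|\le Ce^{-|z_i|}$. Therefore

$$|\mathbb E\,\delta_iz_j|\le\frac{C(1+D_{ij})}{\rho},\qquad|\Sigma_{ij}|\le\frac{C}{\rho(1+D_{ij})}.\tag{14}$$

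For Adam, the case $j=i$ proves the claim.

Muon mixes rows, so we need the same off-diagonal decay for $\Sigma^{-1/2}$. We use a commutator argument in the spirit of Jaffard (1990). Fix $i$, and let $H=\rho\Sigma$ and $X=\mathrm{diag}(D_{i1},\dots,D_{im})$. By (14) and the triangle inequality, $\|HX-XH\|\le C$.

The function $t^{-1/2}$ is Lipschitz on the spectrum of $H$. Working in an eigenbasis of $H$ gives $\|H^{-1/2}X-XH^{-1/2}\|\le C$. The $(i,j)$ entry of this commutator is $(H^{-1/2})_{ij}D_{ij}$, so

$$|(\Sigma^{-1/2})_{ij}|\le\frac{C\sqrt\rho}{1+D_{ij}} .$$

Multiply by the first bound in (14) and sum over $j$. This gives $r_i|\chi_i|\le C\rho^{-1/2}$. ∎

**Proof of Theorem 3.1.** Work up to the first time some $r_i$ leaves $[\rho/2,2\rho]$. Part (a) follows from Theorem 2.2 and Lemma C.1. For (b), the difference $w=r_i^2-\rho^2$ satisfies

$$|\dot w+2\nu w|\le C\gamma(1+\rho)^{-1/2}\le\varepsilon\gamma^2.\tag{15}$$

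Comparison with (5) gives $|w|\le\varepsilon\rho^2$. In both cases the conclusion keeps $r_i$ strictly inside the interval, so no exit occurs. ∎

### C.2 Isotropic states

Call a state *isotropic* if $M=aI$ and $Q=r^2I$. Put $u=1-\cos\theta=1-a/r$.

Suppose that at such states $\Sigma=s^2\sigma^2I$ and $\bar G=s(\alpha U+\alpha'W)$, with scalars $\alpha>0$ and $\alpha'$. By uniqueness, the solution of (4) stays isotropic, and

$$\dot u=-\frac{\kappa\gamma\alpha}{\sigma r}\,u(2-u)+\frac{\gamma^2}{2r^2}(1-u),\tag{16}$$

with $\kappa=1$ for Muon. Thus $u\le1$ always, and $u<1$ for $\tau>0$ if $\gamma$ is initially positive.

Equation (6), the bound $|\chi|\le1$ and Theorem 2.2 also hold here for the optimizers of Section 4. Under LRM training, $\chi=0$ after $\tau=1/4$. So $\rho/2\le r\le3\rho/2$ at all times.

### C.3 Proof of Theorem 3.2

The layer is saturating. At isotropic states the triples $(\delta_i,g_i,z_i)$ are iid and centered, so Appendix C.2 applies.

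Put $v=sr/\sqrt{1+s^2r^2}$ and $v_*=1/\sqrt5$. The Gaussian arcsine formula gives the excess loss per row:

$$\mathcal E=\tfrac1\pi\big[\arcsin v^2-2\arcsin(vv_*\cos\theta)+\arcsin v_*^2\big].$$

Hence $\alpha=-(sr)^{-1}\partial_{\cos\theta}\mathcal E\ge c/\sqrt{1+s^2r^2}$.

**(a)** For large $\gamma$, Theorem 3.1(b) applies with $\varepsilon=1/2$. Since $\rho\to\infty$, (15) gives $r/\rho\to1$.

By (14), $\sigma\le Cr^{-1/2}$. So (16) gives $\dot u\le-c\tau^{-3/4}u+C/\tau$ for large $\tau$, and $u\to0$. Also $v\to1$. The limiting loss per row exceeds that of $W=0$ by $\frac12-\frac2\pi\arcsin v_*>0$.

**(b)** Comparing the squares of its two terms shows that $\partial_v\mathcal E$ is a positive smooth multiple of $v^2-v_*^2\cos^2\theta$. So the multiplier has a unique nondegenerate minimum, at $v=v_*\cos\theta$.

At that minimum, $\alpha\ge c$, $\sigma\le C$ and $\mathcal E\le Cu$. Since $\gamma/r\asymp\tau^{-1/2}$, equation (16) gives $\dot u\le-c\tau^{-1/2}u+C/\tau$. Hence $u=O(\tau^{-1/2})$. ∎

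## D Proofs for the LM head

### D.1 Reduced equations

Let $p(z)=\mathrm{softmax}(Jz)$, $\Phi(r)=\mathbb E\log\sum_ie^{r(Jg)_i}$ and $\varphi=\Phi'/m$.

At isotropic states, all matrices in (4) commute with class permutations and are therefore scalar. In particular, $\mathbb E[J^\top p(rg)g^\top]=\varphi(r)I$. For $s=1$ this gives $\bar G=\varphi(R)U-\varphi(r)W/r$ and $L=\Phi(r)-a\Phi'(R)$. Hence

$$\mathcal E_R=\int_r^R(t-r)\Phi''(t)\,dt+\Phi'(R)\,ru,\tag{17}$$

$$\dot r=\frac{\kappa\gamma}{\sigma}\big(\varphi(R)\cos\theta-\varphi(r)\big)-\nu r+\frac{\gamma^2}{2r},\qquad \dot a=\frac{\kappa\gamma}{\sigma}\big(\varphi(R)-\varphi(r)\cos\theta\big)-\nu a.\tag{18}$$

Here $m\sigma^2=\mathbb E|e_y-p(z)|^2$, where $e_y$ is the one-hot label.

**Lemma D.1.** *With constants depending only on $m$,*

$$\Phi''(r)\asymp(1+r)^{-3},\qquad \frac{|\varphi(R)-\varphi(r)|}{\sigma}\le\frac{C}{(1+\min(r,R))^{3/2}},\qquad \sigma^2\le C(1/R+\mathcal E_R).$$

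*Proof.* Let $\Delta_{ij}=(Jg)_i-(Jg)_j$ and $p=p(rg)$. Then $\Phi''(r)=\sum_{i<j}\mathbb E[p_ip_j\Delta_{ij}^2]$. The upper bound follows from $p_ip_j\le e^{-r|\Delta_{ij}|}$.

With probability at least $c/(1+r)$, the two largest coordinates of $Jg$ differ by between $\frac1{2(1+r)}$ and $\frac1{1+r}$. Both of their probabilities are then at least $1/(e(m+1))$. This gives the lower bound on $\Phi''$. It also gives $\mathbb E(1-\max_ip_i)^2\ge c/(1+r)$.

Now $m\sigma^2\ge\mathbb E(1-\max_ip_i(z))^2$. Since $\mathbb E[e_y\mid x]=p(Rg)$, also $m\sigma^2\ge\mathbb E|e_y-p(Rg)|^2$. Thus $\sigma^2\ge c/(1+\min(r,R))$. Integrating $\Phi''$ proves the second claim.

Finally, $|e_y-p|^2\le2(1-p_y)\le-2\log p_y$, so $m\sigma^2\le2L$. The minimal loss is the entropy $\Phi(R)-R\Phi'(R)$. It vanishes as $R\to\infty$, so it equals $\int_R^\infty t\Phi''(t)\,dt\le C/R$. ∎

### D.2 Proof of Theorem 4.1

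**Upper bound.** The signal term in $\dot r$ can be positive only if $r<R$. Lemma D.1 and $\kappa\le1$ give

$$(r^2)'\le\gamma^2-2\nu r^2+C\gamma r^{-1/2}\le(1+\varepsilon)\gamma^2-2\nu r^2+\frac{C}{\varepsilon r}.$$

The function $w=r^2-(1+\varepsilon)\rho^2$ starts negative. Whenever it is positive we have $r\ge\sqrt w$, so $(w^{3/2})'\le-3\nu w^{3/2}+C/\varepsilon$. This gives $w\le C(\tau/\varepsilon)^{2/3}$. For constant $\nu$ it also gives $w\le C(\varepsilon\nu)^{-2/3}$.

**Lower bound.** Put $\xi=r+a\in[r,2r]$. Adding the equations in (18) gives the exact identity

$$\dot\xi=\frac{\kappa\gamma}{\sigma}(1+\cos\theta)\big(\varphi(R)-\varphi(r)\big)-\nu\xi+\frac{\gamma^2}{2r}.$$

The signal term is negative only if $r>R$, and it is then at least $-C\gamma R^{-3/2}$. Therefore

$$(\xi^2)'\ge\gamma^2-2\nu\xi^2-C\gamma\xi R^{-3/2}\ge(1-\varepsilon)\gamma^2-\Big(2\nu+\frac{C}{\varepsilon R^3}\Big)\xi^2 .$$

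Comparison with (5) gives $\xi^2\ge(1-\varepsilon)e^{-C\tau/(\varepsilon R^3)}\rho^2$. For constant hyperparameters, it gives $\liminf\xi^2\ge(1-\varepsilon)\gamma^2/(2\nu+C/(\varepsilon R^3))$. Both lower bounds follow from $r\ge\xi/2$.

**Alignment.** Subtracting the equations in (18) gives

$$(r-a)'=\frac1r\Big[\frac{\gamma^2}2-\frac{\kappa\gamma}\sigma\big(\varphi(R)+\varphi(r)\big)(r-a)\Big]-\nu(r-a).$$

Since $\sigma\le C$ and $\varphi(R)\ge\varphi(1)>0$, we get $\limsup(r-a)\le C\gamma/\kappa$. If $\nu R^3\ge1$, then $\liminf r\ge c\gamma/\sqrt\nu$. Dividing proves the last claim. ∎

### D.3 Proof of Theorem 4.2

**(a)** Both targets share the same $\rho$. Choose $\varepsilon$ and then $c$ so small that, for $\tau\le cR^3$, (8) gives

- $r\ge0.49\rho$ for target $R$;
- $r\le1.01\rho+0.01R$ for target $3R$.

Then either the first run has $r\ge1.2R$, or the second has $r\le2.5R$. In either case the integral in (17) is at least $c/R$ for that run.

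**(b)** Take $\rho_0=1$, $\nu=0$ and $\gamma=R/\sqrt T$. For $R'\in\{R,3R\}$, put $D=\|W-R'U\|^2/m$. Equation (18) and convexity of $L$ give

$$\dot D\le\gamma^2-\frac{2\kappa\gamma}{m\sigma}\,\mathcal E_{R'} .$$

Integrate over $[0,T]$ and add the two runs. At some common time $\tau\le T$, both satisfy $\mathcal E_{R'}/\sigma\le CR/\sqrt T$. Lemma D.1 turns this into

$$(R\mathcal E_{R'})^2\le C(R^3/T)(1+R\mathcal E_{R'}).$$

Taking $T=C_\varepsilon R^3$ proves the claim.

**(c)** The loss is strictly convex in $s$, with its minimum at $\varphi(sr)=\varphi(R)\cos\theta$. So Proposition 2.1 applies. Evaluating (17) at the effective norm $\min(R,u^{-1/2})$ bounds the minimum. With Lemma D.1,

$$\mathcal E_R\le C\min(Ru,\sqrt u),\qquad\sigma^2\le C(1/R+\sqrt u).\tag{19}$$

Let $\omega$ be positive and nonincreasing, with $\omega=1$ on $[0,1]$. Given $\rho_0$ and $\nu$, solve $\dot\rho=(\omega^2/2-\nu)\rho$ and set $\gamma=\omega\rho$. This $\rho$ satisfies (5). Appendix C.2, with $\alpha=\varphi(R)$, gives

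$$\dot u\le-c\,\omega u/\sigma+2\omega^2.\tag{20}$$

*A barrier.* Put $q=\omega^{1/3}+R^{-1/2}$, and compare $u$ with $H\omega q$ for a large constant $H$. At $\tau=1$ we have $u<1\le H\omega q$.

At a contact point, (19) and $\omega\le q^3$ give $\sigma\le CH^{1/4}q$. So (20) gives $\dot u\le(2-cH^{3/4})\omega^2\le-\omega^2$. Meanwhile $(H\omega q)'\ge-\frac43Hq|\dot\omega|$. Hence $u\le H\omega q$ as long as

$$q\,(1/\omega)'\le c_0:=1/(2H).\tag{21}$$

Treating the cases $\omega^{1/3}\ge R^{-1/2}$ and $\omega^{1/3}<R^{-1/2}$ separately in (19), we also have

$$u\le C\omega q\quad\Longrightarrow\quad\mathcal E_R\le C'\omega/q.\tag{22}$$

*Targets in $[R,3R]$.* For $\tau\ge1$, define $\omega$ by equality in (21). Then (21) holds for every $R'\ge R$. Integration gives

$$\tfrac32(\omega^{-2/3}-1)+R^{-1/2}(\omega^{-1}-1)=c_0(\tau-1),$$

so $q/\omega\ge c\tau$. Replacing $R$ by $R'\le3R$ changes $q$ by a factor of at most $\sqrt3$. Now (22) gives $\mathcal E_{R'}\le C/\tau$.

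*All targets at once.* For $\tau\ge1$, take $\omega=e^{-(\tau-1)/T'}$ with $T'=(T-1)/(2\log T)$. Condition (21) then reads $\omega/q\ge1/(c_0T')$.

The ratio $\omega/q$ decreases from at least $1/2$ to at most $T^{-4/3}$. For large $T$, equality therefore holds at some $\tau_1\in(1,T)$, with values $\omega_1$ and $q_1$.

The barrier gives $u(\tau_1)\le H\omega_1q_1$. By (20), $u$ afterwards grows by at most $T'\omega_1^2=\omega_1q_1/c_0$. Applying (22) with $\omega_1$ and $q_1$ gives

$$\mathcal E_R(T)\le C\omega_1/q_1\le C\log T/T,$$

uniformly in $R\ge1$. ∎
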